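# THE WEIGHTS FOR WHICH THE PARALLEL VISCOSITY METHOD CONVERGES FOR STRICT PSEUDO-CONTRACTIONS WITHOUT A COMMON FIXED POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel viscosity method for $N\ge2$ strict pseudo-contractions in a Hilbert space $H$ without assuming a common fixed point. With constant positive weights, the method either converges strongly or is unbounded. We prove that the possible sets of weights giving convergence are exactly the $F_\sigma$ subsets of the open simplex, and that all of them occur in $H$ if and only if $\dim H\ge N$. For metric projections, all of them occur if and only if $N\ge3$ and $\dim H\ge N+1$. For projections onto closed affine subspaces, the condition is $N\ge3$ and $\dim H=\infty$. In contrast, for real-analytic mappings of $\mathbb R^d$ the set is convex and relatively open, and the method converges for every convergent sequence of weights in a compact subset of it. This last assertion fails for $C^\infty$ mappings.

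*AMS Mathematics Subject Classification:* 47H09, 47H05, 47J25, 90C25.

*Key words and phrases:* strict pseudo-contraction, parallel method, viscosity method, inconsistent feasibility problem.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. For $0\le k<1$, a mapping $T:C\to C$ is a *$k$-strict pseudo-contraction* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.$$
Its fixed point set is written $F(T)$. Given $N\ge2$ such mappings $T_1,\dots,T_N$, with a common constant $k$, put
$$\Delta=\Big\{\eta\in\mathbb R^N:\eta_i>0,\ \sum_i\eta_i=1\Big\},\qquad S_\eta=\sum_{i=1}^N\eta_iT_i .$$

In 2007, López Acedo and Xu [12] studied the parallel method, which uses the averages $S_\eta$ to find a common fixed point. Peng, Liou and Yao [13] added a viscosity term and an equilibrium problem. In 2011, Jitpeera, Inchan and Kumam [10] introduced a strongly positive operator $A$ into that method. When the bifunction and the convex function in their equilibrium problem are zero, their scheme is
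$$\begin{aligned}
u_n&=P_Cx_n,\\
y_n&=\gamma_nu_n+(1-\gamma_n)S_{\eta^{(n)}}u_n,\\
x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)y_n,
\end{aligned}\tag{1}$$
where $f$ is a contraction. These papers assume that $\bigcap_iF(T_i)\neq\emptyset$. In that case $F(S_\eta)=\bigcap_iF(T_i)$ for all $\eta\in\Delta$ (see [10, Lemma 8]), so all constant weights lead to the same limit.

Without a common fixed point, the weights matter. The relevant object is the set
$$W=W(T_1,\dots,T_N)=\{\eta\in\Delta:F(S_\eta)\ne\emptyset\}.$$
For projections $T_i=P_{C_i}$, it consists of the weights for which $\sum_i\eta_i\operatorname{dist}(\cdot,C_i)^2$ attains its infimum. De Pierro and Iusem [9] and Combettes [8] studied parallel projection methods for this least-squares problem with given weights. Bauschke, Wang and Wylie [5] studied fixed points of averages of resolvents.

The closest results to ours that we know are those of Bauschke, Moffat and Wang [2] and Bauschke and Moursi [3]. They build on the Brezis–Haraux theorem [6] and determine the range of $I-S_\eta$ up to closure or, in finite dimension, up to relative interior. This decides when $S_\eta$ has approximate fixed points. It does not decide whether $\eta\in W$ when $0$ is a relative boundary point of that range. Recent work on inconsistent problems [4, 14] concerns the boundedness of products of relaxed projections. We know of no earlier description of the possible sets $W$.

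Motivated by [10], we ask which subsets of $\Delta$ can be the set of constant weights for which (1) converges. This set equals $W$ and is always an $F_\sigma$ set. Our main result is that there is no other restriction, and we find exactly when this is so in four classes.

| Class of the mappings $T_i$ | Every $F_\sigma$ subset of $\Delta$ occurs if and only if |
|---|---|
| strict pseudo-contractions | $\dim H\ge N$ |
| projections onto closed convex sets | $N\ge3$ and $\dim H\ge N+1$ |
| affine strict pseudo-contractions of $H$ | $\dim H=\infty$ |
| projections onto closed affine subspaces | $N\ge3$ and $\dim H=\infty$ |

For example, there are three closed affine subspaces of $\ell^2$ for which the method converges precisely when the weights are rational. We also classify the sets $W$ for real-analytic mappings of $\mathbb R^d$ with $d\ge N-1$. For real-analytic mappings in every finite dimension, we prove a convergence theorem with moving weights that needs no common fixed point.

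## 2. Preliminary

Write $B_i=I-T_i$, $B_\eta=I-S_\eta$ and $\kappa=(1-k)/2$. The defining inequality for $T_i$ is equivalent to
$$\langle B_ix-B_iy,x-y\rangle\ge\kappa\|B_ix-B_iy\|^2.\tag{2}$$
In particular, each $B_i$ is monotone and Lipschitz. Averaging gives
$$\langle B_\eta x-B_\eta y,x-y\rangle\ge\kappa\sum_i\eta_i\|B_ix-B_iy\|^2\ge\kappa\|B_\eta x-B_\eta y\|^2.\tag{3}$$
Hence $tI+(1-t)S_\eta$ is nonexpansive for $k\le t<1$. It follows that $F(S_\eta)$ is closed and convex, and that $B_\eta$ is demiclosed: if $v_n\in C$, $v_n\rightharpoonup v$ and $B_\eta v_n\to0$, then $v\in F(S_\eta)$. By (3), each $B_i$ is constant on $F(S_\eta)$.

If $T_i=P_{C_i}$ on $H$, then $2B_\eta$ is the gradient of the convex function
$$\Phi_\eta=\sum_i\eta_i\operatorname{dist}(\cdot,C_i)^2,$$
so $F(S_\eta)$ is the set of minimizers of $\Phi_\eta$. We refer to [1] for these standard facts and to [15] for relative interiors, denoted by $\operatorname{ri}$, and recession directions.

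**Lemma 1.** [17] *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.** [16] *Let $\{x_n\}$ and $\{w_n\}$ be bounded, with $x_{n+1}=\beta_nx_n+(1-\beta_n)w_n$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. If $\limsup(\|w_{n+1}-w_n\|-\|x_{n+1}-x_n\|)\le0$, then $\|w_n-x_n\|\to0$.*

**Lemma 3.** (see [7, Theorem 3.6]) *Let $E\subset\mathbb R^d$ be nonempty, bounded, convex and relatively open. Let $\nu$ be the uniform probability measure on $E$ within its affine hull. Then $\Lambda(x)=\log\int e^{\langle x,y\rangle}d\nu(y)$ is real-analytic, its Hessian at each point is the covariance of a probability measure on $E$, and the range of $\nabla\Lambda$ is $E$.*

**Lemma 4.** *The function $\eta\mapsto\operatorname{dist}(0,F(S_\eta))\in[0,\infty]$ is lower semicontinuous on $\Delta$. In particular, $W$ is an $F_\sigma$ set.*

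*Proof.* Let $\eta^m\to\eta$, $z_m\in F(S_{\eta^m})$ and $\|z_m\|\le r$. Then $B_\eta z_m\to0$, so a weak cluster point of $\{z_m\}$ is a fixed point of $S_\eta$ of norm at most $r$. Thus the sublevel sets are closed, and $W$ is the union of those at levels $1,2,\dots$. ∎

Conversely, every $F_\sigma$ set $E\subset\Delta$ is the union of an increasing sequence of compact sets $E_m$. The function
$$\mu_E(\eta)=\inf\{m\ge1:\eta\in E_m\}\in[1,\infty]\tag{4}$$
is lower semicontinuous and is finite exactly on $E$.

When $C=H=\mathbb R^d$, we put
$$K_i=\operatorname{conv}B_i(H),\qquad Y=\sum_i\operatorname{span}(K_i-K_i),\qquad W_0=\Big\{\eta\in\Delta:0\in\sum_i\eta_i\operatorname{ri}K_i\Big\}.$$
The set $K_\eta=\sum_i\eta_iK_i$ contains the range of $B_\eta$, and $\operatorname{ri}K_\eta=\sum_i\eta_i\operatorname{ri}K_i$. If $0\in K_\eta$, the affine hull of $K_\eta$ is $Y$. Part (i) below is a form of the Brezis–Haraux theorem [2, 6]; we include its short proof.

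**Lemma 5.** *Let $C=H=\mathbb R^d$.*

(i) *$W_0\subset W$.*

(ii) *If $\eta\in W_0$ and $\eta'\in W$, there is $\varepsilon>0$ such that $(1-t)\eta+t\eta'\in W_0$ for $-\varepsilon<t<1$.*

*Proof.* (i) Let $\eta\in W_0$. By (2), $\langle B_ix-B_iy,x\rangle\ge-\|y\|^2/(4\kappa)$. Taking convex combinations, we find for each $v\in K_\eta$ a constant $M_v$ such that
$$\langle B_\eta x-v,x\rangle\ge-M_v,\qquad x\in H.$$
For $s>0$, the contraction $(1+2\kappa s)^{-1}(I-2\kappa B_\eta)$ has a fixed point $x_s$, and $B_\eta x_s=-sx_s$. Thus $x_s\in Y$ and $\langle v,x_s\rangle\le M_v$ for all $v\in K_\eta$. Since $K_\eta$ is a neighborhood of $0$ in $Y$, the family $\{x_s\}$ is bounded. Any cluster point as $s\to0$ is a zero of $B_\eta$.

(ii) Choose $v_i\in\operatorname{ri}K_i$ and $v_i'\in K_i$ with $\sum\eta_iv_i=\sum\eta_i'v_i'=0$. Put
$$\eta^t=(1-t)\eta+t\eta',\qquad v_i^t=\frac{(1-t)\eta_iv_i+t\eta_i'v_i'}{\eta_i^t}.$$
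Then $\sum\eta_i^tv_i^t=0$. The point $v_i^t$ lies in $\operatorname{ri}K_i$ for $0\le t<1$, and also for negative $t$ close to $0$. ∎

**Lemma 6.** *Let $\Theta\subset[0,\infty)^J$ be compact. The functions $\theta\mapsto(1+\langle a,\theta\rangle)^{-1}$, $a\in[0,\infty)^J$, span a dense subspace of the continuous functions on $\Theta$.*

*Proof.* Suppose a finite signed measure $\nu$ annihilates them. The function $a\mapsto\int(1+\langle a,\theta\rangle)^{-1}d\nu$ is analytic near $0$ and vanishes on the positive orthant, so its Taylor coefficients vanish. These are nonzero multiples of the moments of $\nu$. By the Stone–Weierstrass theorem, $\nu=0$. ∎

## 3. Strong convergence theorems

Let $f:H\to H$ be a contraction with coefficient $\alpha\in(0,1)$. Let $A$ be a bounded self-adjoint operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $0<\gamma<\bar\gamma/\alpha$. Put $\tau=\bar\gamma-\gamma\alpha$. We use the following conditions, modeled on those of [10].

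- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- (C2) $\beta_n\in[0,1]$ and $0<\liminf\beta_n\le\limsup\beta_n<1$.
- (C3) $k\le\gamma_n\le b<1$ for some $b$, and $\gamma_{n+1}-\gamma_n\to0$.
- (C4) $\eta^{(n)}\in\Delta$ and $\eta^{(n+1)}-\eta^{(n)}\to0$.

The operator $A-\gamma f$ is Lipschitz and strongly monotone. So for $\eta\in W$ there is a unique $z_\eta\in F(S_\eta)$ with
$$\langle(A-\gamma f)z_\eta,x-z_\eta\rangle\ge0,\qquad x\in F(S_\eta).\tag{5}$$
The first theorem identifies $W$ with the convergence set. Its proof follows the usual argument of [10, 13].

**Theorem 1.** *Assume (C1)–(C3), and let $\{x_n\}$ be generated by (1) from any $x_1\in H$.*

(i) *If $\eta^{(n)}=\eta\in W$ for all $n$, then $x_n\to z_\eta$ strongly.*

(ii) *If $\eta^{(n)}\in\Delta$ and $\eta^{(n)}\to\eta\in\Delta\setminus W$, then $\{x_n\}$ is unbounded.*

*Proof.* The mappings $V_n=\gamma_nI+(1-\gamma_n)S_{\eta^{(n)}}$ are nonexpansive. Put $U_n=\beta_nI+(1-\beta_n)V_n$, and write (1) as $x_{n+1}=R_nx_n$. For large $n$,
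$$\|(1-\beta_n)I-\alpha_nA\|\le1-\beta_n-\alpha_n\bar\gamma,$$
so $R_n$ has Lipschitz constant at most $1-\tau\alpha_n$. We first prove two facts under (C1)–(C4).

*Step 1. If a nonempty bounded set $D\subset C$ satisfies $U_nD\subset D$ for all large $n$, then $\{x_n\}$ is bounded.* For $p\in D$ we have $R_np=U_np+\alpha_n(\gamma f(p)-AV_np)$. Hence, for some $M$ and all large $n$,
$$\operatorname{dist}(x_{n+1},D)\le(1-\tau\alpha_n)\operatorname{dist}(x_n,D)+M\alpha_n.$$
The claim follows by induction.

*Step 2. If $\{x_n\}$ is bounded, then $x_n-y_n$, $x_n-u_n$ and $B_{\eta^{(n)}}u_n$ tend to $0$.* For large $n$, write $x_{n+1}=\beta_nx_n+(1-\beta_n)w_n$. Then $w_n-y_n\to0$. By (C3) and (C4),
$$\|y_{n+1}-y_n\|\le\|x_{n+1}-x_n\|+o(1).$$
Lemma 2 gives $x_n-y_n\to0$. As $y_n\in C$, we have $\|x_n-u_n\|\le\|x_n-y_n\|$. Finally, $(1-\gamma_n)B_{\eta^{(n)}}u_n=u_n-y_n\to0$.

In case (ii), a bounded sequence $\{x_n\}$ would have a weak cluster point in $F(S_\eta)$, by Step 2 and demiclosedness. This is impossible.

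In case (i), apply Step 1 with $D=\{z_\eta\}$. By Step 2, all weak cluster points lie in $F(S_\eta)$. Thus (5) gives $\limsup\langle(\gamma f-A)z_\eta,x_n-z_\eta\rangle\le0$. Since $R_nz_\eta=z_\eta+\alpha_n(\gamma f-A)z_\eta$, for large $n$ we have
$$\|x_{n+1}-z_\eta\|^2\le(1-\tau\alpha_n)\|x_n-z_\eta\|^2+2\alpha_n\langle(\gamma f-A)z_\eta,x_{n+1}-z_\eta\rangle.$$
Lemma 1 completes the proof. ∎

**Theorem 2.** *Let $T_1,\dots,T_N$ be real-analytic strict pseudo-contractions of $C=H=\mathbb R^d$. Then $W$ is convex and relatively open, and $F(S_\eta)$ is a translate of $Y^\perp$ for every $\eta\in W$. Conversely, if $d\ge N-1$, every convex and relatively open subset of $\Delta$ is the set $W$ of such a family.*

*Proof.* We first observe that
$$\text{if all }B_i\text{ are constant on }[x,x+e],\text{ then }e\perp Y.\tag{6}$$
Indeed, by analyticity they are constant on $x+\mathbb Re$. Monotonicity gives $\langle B_iy-B_ix,y-x-te\rangle\ge0$ for all $y$ and all real $t$. Hence $\langle B_iy-B_ix,e\rangle=0$.

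Let $\eta\in W$ and $x\in F(S_\eta)$. If $x'\in F(S_\eta)$, then $[x,x']\subset F(S_\eta)$, so $x'-x\perp Y$ by (6). If $e\perp Y$, then $B_i(y+e)=B_iy$ for every $y$, by (2). Therefore $F(S_\eta)=x+Y^\perp$.

Suppose that $\eta\notin W_0$. Then $0$ is a relative boundary point of $K_\eta$, so some nonzero $e\in Y$ satisfies $\langle v,e\rangle\le0$ on $K_\eta$. By (3),
$$\kappa\|B_\eta(x+e)\|^2\le\langle B_\eta(x+e),e\rangle\le0.$$
Thus $x+e\in F(S_\eta)$ and $e\in Y^\perp$, a contradiction. Hence $W=W_0$. By Lemma 5(ii), $W$ is convex and every segment in $W$ can be prolonged in $W$. So $W$ is relatively open.

For the converse, it suffices to work in $H_0=\{y\in\mathbb R^N:\sum y_i=0\}$, because mappings may be extended by zero on an orthogonal summand. Let $e_i$ be the coordinate vectors and $\bar e=(1/N,\dots,1/N)$. Given a nonempty, convex, relatively open $E\subset\Delta$, apply Lemma 3 to $E-\bar e$. This set lies in the unit ball, so $0\le\nabla^2\Lambda\le I$. The mappings
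$$T_i=I-\nabla\Lambda+e_i-\bar e$$
are analytic and nonexpansive. A fixed point of $S_\eta$ is a solution of $\nabla\Lambda(x)=\eta-\bar e$, so $W=E$. To obtain the empty set, take all $T_i$ equal to one nonzero translation. ∎

**Theorem 3.** *Let $T_1,\dots,T_N$ be real-analytic strict pseudo-contractions of $C=H=\mathbb R^d$. Assume (C1)–(C4), and suppose that all $\eta^{(n)}$ lie in a compact set $Q\subset W$. Then the sequence (1) is bounded and*
$$\operatorname{dist}\big(x_n,F(S_{\eta^{(n)}})\big)\to0.$$
*If in addition $\eta^{(n)}\to\eta$, at any rate, then $x_n\to z_\eta$.*

*Proof.* By Theorem 2, for $\eta\in W$ the operator $B_\eta$ has exactly one zero $\zeta(\eta)$ in $Y$. Also $B_\eta(H)\subset Y$. We claim that there are $\delta,M>0$ such that
$$\langle B_\eta x,x\rangle\ge\kappa\|B_\eta x\|^2-M\|B_\eta x\|-M+\delta\|x\|,\qquad x\in Y,\ \eta\in Q.\tag{7}$$
We may assume $Y\ne\{0\}$. Fix $\eta^0\in Q$ and put $\zeta^0=\zeta(\eta^0)$. By (3) and compactness, there is $\delta>0$ such that $\langle B_\eta x',x'-\zeta^0\rangle\ge\delta$ whenever $x'\in Y$, $\|x'-\zeta^0\|=1$ and $\eta$ is near $\eta^0$. For $x\in Y$ with $r=\|x-\zeta^0\|\ge2$, put $x'=\zeta^0+(x-\zeta^0)/r$. Then
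$$\begin{aligned}
\langle B_\eta x,x-\zeta^0\rangle&=\frac r{r-1}\langle B_\eta x-B_\eta x',x-x'\rangle+r\langle B_\eta x',x'-\zeta^0\rangle\\
&\ge\kappa\|B_\eta x-B_\eta x'\|^2+\delta r.
\end{aligned}$$
The vectors $B_\eta x'$ are bounded. This gives (7) near $\eta^0$, after enlarging $M$ to cover $r<2$. A finite covering of $Q$ proves the claim.

Now $U_n=I-\lambda_nB_{\eta^{(n)}}$, where $\lambda_n=(1-\beta_n)(1-\gamma_n)$ and $\limsup\lambda_n<2\kappa$. By (7), there is $M'$ such that, for large $n$,
$$\|U_nx\|^2\le\|x\|^2-\lambda_n(2\delta\|x\|-M'),\qquad x\in Y.$$
Thus a sufficiently large ball of $Y$ is invariant under these $U_n$. By Steps 1 and 2 of Theorem 1, $\{x_n\}$ is bounded and $B_{\eta^{(n)}}x_n\to0$.

Let $\pi$ be the orthogonal projection onto $Y$. The points $\zeta(\eta^{(n)})$ are bounded by (7). Along any subsequence on which $\eta^{(n)}\to\eta$, both $\pi x_n$ and $\zeta(\eta^{(n)})$ have $\zeta(\eta)$ as their only cluster point. Hence $\pi x_n-\zeta(\eta^{(n)})\to0$, which proves the first assertion.

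Suppose that $\eta^{(n)}\to\eta$, and put $P=I-\pi$. Since $Py_n=Px_n$, $y_n-x_n\to0$ and $\pi x_n\to\zeta(\eta)$,
$$Px_{n+1}=P(I-\alpha_nA+\alpha_n\gamma f)\big(\zeta(\eta)+Px_n\big)+o(\alpha_n).$$
For large $n$, the first term on the right is a $(1-\tau\alpha_n)$-Lipschitz function of $Px_n$. It fixes $Pz_\eta$, because (5) means that $P(A-\gamma f)z_\eta=0$. Lemma 1 gives $Px_n\to Pz_\eta$, and so $x_n\to z_\eta$. ∎

## 4. Realization theorems

Each construction below passes to larger Hilbert spaces on replacing $T_i$ by $T_i\oplus0$. We begin with smooth mappings, for which even the distance from the origin to $F(S_\eta)$ can be prescribed.

**Theorem 4.** (i) *For every lower semicontinuous $\mu:\Delta\to[1,\infty]$ there are firmly nonexpansive $C^\infty$ mappings $T_1,\dots,T_N$ of $\mathbb R^N$ such that*
$$\operatorname{dist}(0,F(S_\eta))=\mu(\eta),\qquad\eta\in\Delta.$$

(ii) *Let $T_1,\dots,T_N:C\to C$ be strict pseudo-contractions and let $\dim H<N$. If $W$ has an isolated point, then $W$ is a singleton.*

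*Proof.* (i) With the notation of Theorem 2, we work in $H_0\times\mathbb R$. Define $g:H_0\to[0,\infty]$ by
$$g(\eta-\bar e)=\big(\mu(\eta)^2-\|\eta-\bar e\|^2\big)^{1/2},\qquad\eta\in\Delta,$$
and $g=0$ outside the open set $\Delta-\bar e$. This function is lower semicontinuous. Hence $g=\sup_mh_m$ for a sequence of nonnegative $C^\infty$ functions with compact support.

Choose a convex $C^\infty$ function $\psi:\mathbb R\to[0,\infty)$ which vanishes exactly on $(-\infty,0]$, with $0\le\psi'\le1$ and $\psi''$ of compact support. Put
$$G(y,t)=\sum_m\varepsilon_m\psi(h_m(y)-t).$$
Each summand has bounded derivatives of every positive order. We can therefore take $\varepsilon_m>0$ so small that the series converges locally uniformly with all derivatives, and
$$\|\nabla^2G\|\le1,\qquad\sum_m\varepsilon_m\sup\|\nabla^2h_m\|\le1.$$
The function $G$ is nonnegative and vanishes exactly where $t\ge g(y)$. By dominated convergence, $G(y,t)\to0$ as $t\to\infty$ for every $y$, even when $g(y)=\infty$.

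The Hessian of $\psi(h_m(y)-t)$ is a positive semidefinite matrix plus $\psi'\nabla^2h_m$, and the latter acts only on the $y$ variables. Consequently
$$\varphi_i(y,t)=\tfrac12\|y-(e_i-\bar e)\|^2+G(y,t)$$
satisfies $0\le\nabla^2\varphi_i\le2I$. Thus $T_i=I-\frac12\nabla\varphi_i$ is firmly nonexpansive, and $F(S_\eta)$ is the set of minimizers of
$$\tfrac12\|y-(\eta-\bar e)\|^2+G(y,t).$$
This function has infimum zero. Therefore
$$F(S_\eta)=\{(\eta-\bar e,t):t\in\mathbb R,\ t\ge g(\eta-\bar e)\},$$
and (i) follows.

(ii) Replacing $T_i$ by the nonexpansive mapping $(kI+(1-k)T_i)P_C$ changes none of the sets $F(S_\eta)$. So we may assume $C=H$. Let $\eta$ be isolated in $W$, and let $x\in F(S_\eta)$. The linear mapping
$$\mathbb R^N\to H\times\mathbb R,\qquad\xi\mapsto\Big(\sum_i\xi_iB_ix,\ \sum_i\xi_i\Big),$$
is injective. Otherwise a nonzero $\xi$ in its kernel would give $x\in F(S_{\eta+t\xi})$ for all small $t$. Since $\dim H<N$, the mapping is bijective.

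Replace each $B_ix$ by a sufficiently close point of $\operatorname{ri}K_i$. The mapping stays bijective, and the preimage of $(0,1)$ stays in $\Delta$. Hence $W_0\ne\emptyset$. By Lemma 5, $W$ is star-shaped and therefore connected. So $W=\{\eta\}$. ∎

Projections need one more dimension and at least three sets. Part (iii) of the next theorem is classical.

**Theorem 5.** *Let $T_i=P_{C_i}$, where $C_1,\dots,C_N$ are nonempty closed convex subsets of $H$.*

(i) *If $N\ge3$ and $H=\mathbb R^{N+1}$, the sets can be chosen so that $W$ is any given $F_\sigma$ set $E\subset\Delta$.*

(ii) *If $\dim H\le N$, then $\Delta\setminus W$ has no isolated point.*

(iii) *If $N=2$, then $W=\Delta$ or $W=\emptyset$.*

*Proof.* (i) We first build a problem in which one nearest point determines all the weights. In $\mathbb R^N$, let $C_1'$ be the closed unit ball $\mathbb B$, and put
$$C_j'=\{x:x_1=x_j=2\},\qquad2\le j\le N.$$
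The corresponding function $\Phi'_\eta$ is strongly convex, locally uniformly in $\eta$. Its minimizer $x=x(\eta)$ is thus unique and continuous in $\eta$. It satisfies
$$\eta_1(x-P_{\mathbb B}x)+\sum_{j\ge2}\eta_j\big((x_1-2)e_1+(x_j-2)e_j\big)=0.$$
If $x\in\mathbb B$, this forces $x=(2,\dots,2)$, which is absurd. So $r=\|x\|>1$. With $\lambda=\eta_1(1-1/r)$, we obtain
$$\lambda x_j=\eta_j(2-x_j)\quad(j\ge2),\qquad\lambda x_1=(1-\eta_1)(2-x_1).\tag{8}$$
Since $N\ge3$, we have $\eta_j<1-\eta_1$, and so $0<x_j<x_1<2$.

We claim that $\eta\mapsto p(\eta)=x(\eta)/\|x(\eta)\|$ is injective. By (8), $x_1/(2-x_1)=\sum_{j\ge2}x_j/(2-x_j)$. Substituting $x=rp$ gives
$$p_1=\sum_{j\ge2}p_j\,\frac{2-rp_1}{2-rp_j}.$$
As $0<p_j<p_1$, the right side is strictly decreasing for $0<r<2/p_1$. Hence $p$ determines $r$ and $x$. Then (8) and the definition of $\lambda$ determine every $\eta_i/\lambda$, and therefore $\eta$. This proves the claim.

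Next we remove unwanted boundary points of $\mathbb B$ by sending them to infinity in one more dimension. The idea of representing a convex $F_\sigma$ set as a projection of a closed convex set goes back to Klee [11]. Write $E=\bigcup E_m$ with $E_m$ compact and increasing, and put
$$D_m=\operatorname{conv}\big((1-\tfrac1m)\mathbb B\cup p(E_m)\big),\qquad C_1=\overline{\operatorname{conv}}\bigcup_{m\ge1}\big(D_m\times\{m\}\big).$$
Let $C_j=C_j'\times\mathbb R$ for $j\ge2$, and let $\pi$ be the projection onto $\mathbb R^N$. The set $\pi C_1$ lies in $\mathbb B$ and contains both the open ball and $p(E)$.

It contains no other point of the unit sphere. Indeed, let $(q,h)\in C_1$ with $\|q\|=1$, and take an integer $M\ge2(h+1)$. A convex combination of height at most $h+1$ puts at least half its mass on levels $m\le M$. By compactness, $q\in\frac12D_M+\frac12\mathbb B$. Since $q$ is an extreme point of $\mathbb B$, it follows that $q\in D_M$, and then that $q\in p(E_M)$.

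Because $\pi C_1$ is dense in $\mathbb B$, we have $\inf_t\Phi_\eta(x,t)=\Phi'_\eta(x)$. So $(x,t)$ minimizes $\Phi_\eta$ exactly when $x=x(\eta)$ and $\operatorname{dist}((x,t),C_1)=\|x\|-1$. Such a $t$ exists exactly when $p(\eta)\in\pi C_1$. By injectivity, this means $\eta\in E$.

(ii) Consider the convex set
$$D=\{(x-c_1,\dots,x-c_N):x\in H,\ c_i\in C_i\}\subset H^N.$$
Let $\rho(\eta)$ be the unique minimizer of $\sum\eta_i\|v_i\|^2$ on $\overline D$. Then $\eta\in W$ if and only if $\rho(\eta)\in D$.

Fix $\eta\in\Delta\setminus W$. The point $\rho=\rho(\eta)\in\overline D$ is characterized by
$$\sum_i\eta_i\langle\rho_i,v_i-\rho_i\rangle\ge0,\qquad v\in D.\tag{9}$$
Varying $x$ gives $\sum\eta_i\rho_i=0$. Choose $x^m\in H$ and $c_i^m\in C_i$ with $x^m-c_i^m\to\rho_i$. Apply (9) to these points, with one $c_i^m$ replaced by an arbitrary $c\in C_i$. This gives $\langle\rho_i,c\rangle\le\langle\rho_i,c_i^m\rangle+o(1)$, uniformly in $c$. Hence
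$$\langle\rho_i,c_i^m\rangle\to\sigma_i:=\sup_{c\in C_i}\langle\rho_i,c\rangle<\infty.\tag{10}$$
The space $Z=\operatorname{span}\{\rho_1,\dots,\rho_N\}$ has dimension at most $N-1$.

*Case 1: $\dim Z<N-1$.* There are $\eta'\in\Delta\setminus\{\eta\}$ arbitrarily close to $\eta$ with $\sum\eta_i'\rho_i=0$. For these weights and all $v\in D$, (10) gives
$$\sum_i\eta_i'\langle\rho_i,v_i\rangle\ge-\sum_i\eta_i'\sigma_i=\lim_m\sum_i\eta_i'\langle\rho_i,x^m-c_i^m\rangle=\sum_i\eta_i'\|\rho_i\|^2.$$
So $\rho(\eta')=\rho\notin D$, and $\eta'\notin W$.

*Case 2: $\dim Z=N-1$.* Let $\pi$ now be the orthogonal projection onto $Z$. By (10), each $\langle\rho_i,x^m\rangle$ converges, so $\pi x^m$ tends to some $w\in Z$. The sequence $\{x^m\}$ has no bounded subsequence, since $\rho\notin D$. Hence $\dim H=N$ and, along a subsequence, $\langle x^m,e\rangle\to+\infty$ for a unit vector $e$ spanning $Z^\perp$. It follows that $e$ is a recession direction of every $C_i$.

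Put $C_i'=\overline{\pi C_i}$ and $p_i=w-\rho_i$. By (10), $p_i=P_{C_i'}w$. If every $p_i$ belonged to $\pi C_i$, then $p_i+se\in C_i$ for all $i$ and large $s$, giving $\rho\in D$. So $p_j\notin\pi C_j$ for some $j$.

For small $t\ge0$, put $w^t=w+t\rho_j$ and $\rho_i^t=w^t-P_{C_i'}w^t$. Then $P_{C_j'}w^t=p_j$. The only linear relations among the $\rho_i$ are multiples of $\eta$. In particular $\rho_j\ne0$, and the mapping
$$\mathbb R^N\to Z\times\mathbb R,\qquad\xi\mapsto\Big(\sum_i\xi_i\rho_i^t,\ \sum_i\xi_i\Big),$$
is invertible for small $t$. Thus the $\rho_i^t$ span $Z$, and there are $\eta^t\in\Delta$, continuous in $t$, with $\eta^0=\eta$ and $\sum\eta_i^t\rho_i^t=0$.

Let $\Phi'$ denote the least-squares function of the sets $C_i'$ on $Z$. Then $w^t$ minimizes $\Phi'_{\eta^t}$. Any other minimizer $w'$ has the same residuals $\rho_i^t$, by (3). So $w'-\rho_i^t$ and $w^t-\rho_i^t$ both maximize $\langle\rho_i^t,\cdot\rangle$ on $C_i'$. Hence $w'-w^t$ is orthogonal to all $\rho_i^t$, and $w'=w^t$. This uniqueness also shows that $\eta^t\neq\eta$ for $t>0$.

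Since $e$ is a common recession direction, $\inf\Phi_{\eta^t}=\min\Phi'_{\eta^t}$. Also $\operatorname{dist}(x,C_i)\ge\operatorname{dist}(\pi x,C_i')$ for all $x$ and $i$. A minimizer $x$ of $\Phi_{\eta^t}$ would therefore satisfy $\pi x=w^t$ and $\operatorname{dist}(x,C_j)=\operatorname{dist}(w^t,C_j')$. This forces $\pi P_{C_j}x=p_j$, contrary to the choice of $j$. So $\eta^t\notin W$.

In both cases $\eta$ is not isolated in $\Delta\setminus W$.

(iii) The minimum over $x$ of $\eta_1\|x-c_1\|^2+\eta_2\|x-c_2\|^2$ is $\eta_1\eta_2\|c_1-c_2\|^2$. Hence $\eta\in W$ exactly when the distance between $C_1$ and $C_2$ is attained. ∎

By Theorem 2, affine mappings of $\mathbb R^d$ have a convex set $W$. In infinite dimension they have no such restriction.

**Theorem 6.** *Let $\mu:\Delta\to[0,\infty]$ be lower semicontinuous and let $Q\subset\Delta$ be compact. There are affine firmly nonexpansive mappings $T_1,\dots,T_N$ of $\ell^2$ such that $F(S_\eta)$ is empty when $\mu(\eta)=\infty$ and is a single point $z(\eta)$ otherwise. Moreover,*
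$$\big|\,\|z(\eta)\|-\mu(\eta)\big|\le1,\qquad\eta\in Q\cap W.$$
*If $N\ge3$, the $T_i$ can be chosen to be projections onto closed affine subspaces.*

*Proof.* We first prove the following finite-dimensional statement.

*Claim.* Let $Q'\subset\Delta$ be compact, let $g:Q'\to[0,\infty)$ be continuous, and let $\varepsilon>0$. There are mappings $T_i$ of the required kind on a nonzero Euclidean space such that $\|T_i0\|\le\varepsilon$, every $S_\eta$ with $\eta\in\Delta$ has a unique fixed point $z(\eta)$, and $|\,\|z(\eta)\|-g(\eta)|\le\varepsilon$ on $Q'$.

*Step 1. Approximation.* For general affine mappings, put $\theta(\eta)=\eta$. For projections, where $N\ge3$, let $J$ run over the subsets of $\{1,\dots,N\}$ with one or two elements, and put
$$\eta_J=\sum_{i\in J}\eta_i,\qquad q_J=\eta_J(1-\eta_J),\qquad q=\sum_Jq_J,\qquad\theta(\eta)=(q_J/q)_J.$$
We have $q_{\{i\}}+q_{\{j\}}-q_{\{i,j\}}=2\eta_i\eta_j$. Using a third index $l$, we recover $\eta_i/\eta_j=\eta_i\eta_l/(\eta_j\eta_l)$ from $\theta(\eta)$. So $\theta$ is continuous and injective in both cases.

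By Lemma 6, there are real numbers $c_1,\dots,c_p$ and nonnegative vectors $a_1,\dots,a_p$ such that the functions
$$s_l(\eta)=\big(1+\langle a_l,\theta(\eta)\rangle\big)^{-1}$$
satisfy $|\sum_lc_ls_l-g|<\varepsilon/3$ on $Q'$. After a small perturbation we may assume $c_1\ne0$. For $\delta>0$, the linear mapping
$$Ms=\Big(\sum_lc_ls_l,\ \delta s_2,\dots,\delta s_p\Big)$$
is invertible on $\mathbb R^p$. Fix $\delta$ so small that $x(\eta)=Ms(\eta)$ satisfies
$$\big|\,\|x(\eta)\|-g(\eta)\big|<2\varepsilon/3,\qquad\eta\in Q'.\tag{11}$$
Let $\ell_1(x),\dots,\ell_p(x)$ be the coordinates of $M^{-1}x$.

*Step 2. The claim for affine mappings.* Put
$$\varphi_i(x)=\sum_l\big(a_{l,i}\,\ell_l(x)^2+(\ell_l(x)-1)^2\big).$$
The unique minimizer of $\sum\eta_i\varphi_i$ is $x(\eta)$. For small $t>0$, the mappings $T_i=I-t\nabla\varphi_i$ are affine and firmly nonexpansive, and $\|T_i0\|\le\varepsilon$. By (11), they satisfy the claim.

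*Step 3. The claim for projections.* For each $l$ and $J$, form the two pairs
$$\big(J,\sqrt{a_{l,J}}\,\ell_l\big),\qquad\big(J,\ell_l-1\big).$$
List all these pairs as $(J_\nu,h_\nu)$, $1\le\nu\le r$. Define affine mappings $L_i:\mathbb R^p\to\mathbb R^r$ by letting the $\nu$-th coordinate of $L_ix$ be $h_\nu(x)$ if $i\in J_\nu$, and $0$ otherwise. Completing squares gives
$$\sum_i\eta_i\|y-L_ix\|^2=\sum_\nu\big(y_\nu-\eta_{J_\nu}h_\nu(x)\big)^2+q\sum_l\Big(\langle a_l,\theta(\eta)\rangle\ell_l(x)^2+(\ell_l(x)-1)^2\Big).\tag{12}$$
This quadratic function has a positive definite Hessian, and the first component of its minimizer is $x(\eta)$.

For $t>0$, consider the affine subspaces
$$C_i^t=\{(x,tL_ix):x\in\mathbb R^p\}\subset\mathbb R^p\times\mathbb R^r.$$
If $L_i^0$ is the linear part of $L_i$, then
$$t^{-2}\sum_i\eta_i\operatorname{dist}\big((x,ty),C_i^t\big)^2=\sum_i\eta_i\Big\langle\big(I+t^2L_i^0(L_i^0)^*\big)^{-1}(y-L_ix),\,y-L_ix\Big\rangle.$$
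The right side has a positive definite Hessian for all $t\ge0$ and $\eta\in\Delta$. Its coefficients are continuous in $(t,\eta)$, and at $t=0$ it is (12). So its minimizer $(x_t(\eta),y_t(\eta))$ is continuous in $(t,\eta)$.

The unique fixed point of $\sum\eta_iP_{C_i^t}$ is $(x_t(\eta),ty_t(\eta))$. As $t\to0$, it tends to $(x(\eta),0)$ uniformly on $Q'$. Also $\|P_{C_i^t}0\|\le t\|L_i0\|$. By (11), the claim holds for small $t$.

*Step 4. Direct sum.* By lower semicontinuity, $\mu^2$ is the pointwise limit of an increasing sequence of nonnegative continuous functions. Taking square roots of successive differences, we find continuous $g_m\ge0$ with
$$\sum_mg_m^2=\mu^2\quad\text{on }\Delta.$$
Choose compact sets $Q\subset Q_1\subset Q_2\subset\cdots$ with union $\Delta$. Apply the claim to $Q_m$, $g_m$ and $2^{-m}$. This gives spaces $H_m$, mappings $T_i^m$ and fixed points $z_m(\eta)$.

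Since $\sum_m\|T_i^m0\|^2<\infty$, the mapping $T_i=\bigoplus_mT_i^m$ is well defined, affine and firmly nonexpansive on $\bigoplus_mH_m\cong\ell^2$. In the projection case it is the projection onto the nonempty closed affine subspace of square-summable sequences whose components lie in the chosen subspaces.

The only possible fixed point of $S_\eta$ is $(z_m(\eta))_m$, and it is a fixed point exactly when it is square summable. For each $\eta$, we have $|\,\|z_m(\eta)\|-g_m(\eta)|\le2^{-m}$ for all large $m$. So square summability is equivalent to $\mu(\eta)<\infty$. For $\eta\in Q$ this estimate holds for every $m$, which gives the stated bound. ∎

**Corollary 1.** *The four equivalences in the table of Section 1 hold.*

*Proof.* Sufficiency follows from Theorems 4(i) and 6, applied to the function (4), and from Theorem 5(i).

For necessity, Theorem 4(ii) excludes two-point sets when $\dim H<N$. For projections, Theorem 5(ii) and (iii) exclude the complement of a point when $\dim H\le N$ or $N=2$. For affine mappings in finite dimension, Theorem 2 excludes every nonconvex set. ∎

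**Corollary 2.** *Assume (C1)–(C3) and use constant weights. There are three closed convex subsets of $\mathbb R^4$, and also three closed affine subspaces of $\ell^2$, for whose projections (1) converges if and only if all the weights are rational. No family of strict pseudo-contractions has convergence set $\Delta\setminus\mathbb Q^N$.*

*Proof.* The set $\Delta\cap\mathbb Q^N$ is $F_\sigma$. By Baire's theorem, its complement in $\Delta$ is not. Apply Theorem 1, Corollary 1 and Lemma 4. ∎

**Corollary 3.** *Let $\eta^*\in\Delta$. There are firmly nonexpansive $C^\infty$ mappings of $\mathbb R^N$ with $W=\Delta$ and the following property. For every $x_1$ and all parameters satisfying (C1)–(C3), there are weights with*
$$\eta^{(n)}\to\eta^*,\qquad\sum_n\|\eta^{(n+1)}-\eta^{(n)}\|<\infty,$$
*for which (1) is unbounded. If $N\ge3$, the same is possible with projections onto closed affine subspaces of $\ell^2$.*

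*Proof.* Put $\mu(\eta^*)=1$ and $\mu(\eta)=1+\|\eta-\eta^*\|^{-1}$ otherwise. This function is finite and lower semicontinuous. Let $Q\subset\Delta$ be a nondegenerate closed segment ending at $\eta^*$, and apply Theorem 4(i) or Theorem 6.

Choose $\xi^j\in Q\setminus\{\eta^*\}$ moving monotonically to $\eta^*$. Keep the weight equal to $\xi^j$ for at least one step and until $\|x_n\|\ge\mu(\xi^j)-2$, and then pass to $\xi^{j+1}$. Each stage ends, by Theorem 1(i) applied to the tail of the parameters. The weights have finite total variation, and $\mu(\xi^j)\to\infty$. ∎

**Remark.**

(1) Corollary 3 shows that in Theorem 3 analyticity cannot be weakened to $C^\infty$ smoothness, and finite dimension cannot be dropped.

(2) Resolvents of mixed equilibrium problems are firmly nonexpansive under the hypotheses of [10, Lemma 9], so they may be used among the $T_i$. We have not treated a nontrivial resolvent placed before the average, as in the full scheme of [10]. The dimension thresholds are asserted for (1) only.

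(3) Below the thresholds, Theorems 4(ii) and 5(ii) give obstructions. They do not list all the sets $W$ that occur in those dimensions.
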